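# Necessary Conditions Can Fail on Every Interval for Generic Control-Affine Systems of High Dimension, but Not in Step Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Necessary conditions for optimal control problems with unbounded velocity sets, including the stratified conditions of Clarke and of Bettiol, Boccia and Vinter, rest on integrability hypotheses that involve the unknown minimizer. In the calculus of variations, Tonelli's theorem says what survives without such hypotheses: a minimizer is regular, and satisfies the Euler equation, off a closed null set. We ask whether this is true for smooth control-affine systems.

We prove it for all systems of step two and all $C^2$ superlinear Lagrangians, and more generally under a bracket condition that also covers controllable linear systems. We show that it fails completely for a polynomial system of step three. It also fails for generic systems with any number of inputs, if the horizon is short and the state dimension is large enough (7 for one input, 13 for two). For each such system we construct endpoints and a real analytic Lagrangian, uniformly convex and of polynomial growth in the control, whose unique optimal control is unbounded on every interval and has no multiplier, normal or abnormal, on any interval.

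**Keywords:** Necessary Conditions, Optimal Control, Unbounded Differential Inclusions, Partial Regularity, Lie Brackets.

## 1 Introduction

This paper concerns the optimality conditions that are available, without prior information about the minimizer, for the Lagrange problem

$$
(P)\quad\begin{cases}
\text{Minimize } J(x,u):=\int_0^T L(t,x(t),u(t))\,dt\\
\text{over } x\in W^{1,1}([0,T];\mathbb R^n),\ u\in L^1([0,T];\mathbb R^m)\text{ satisfying}\\
\dot x(t)=f_0(t,x(t))+\sum_{i=1}^m u_i(t)f_i(t,x(t))\quad\text{a.e.},\\
x(0)=x^0,\quad x(T)=x^1 .
\end{cases}
$$

A pair $(x,u)$ that solves the differential equation is a *process*. It is *feasible* if it also meets the endpoint conditions. Write $H:=p\cdot(f_0+\sum_i u_if_i)-\lambda L$. A *multiplier* for a process on an interval $I$ is a nonzero pair $(p,\lambda)\in W^{1,1}(I;\mathbb R^n)\times[0,\infty)$ such that, along the process,

$$-\dot p=\nabla_xH,\qquad \nabla_uH=0\qquad\text{a.e. on } I. \tag{1.1}$$

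It is *normal* if $\lambda=1$. When $L$ is convex in $u$, (1.1) is the Pontryagin maximum principle on $I$.

Adjoining the cost as a state $z$ turns $(P)$ into a problem for the unbounded differential inclusion $\dot y\in F(t,y)$, where $y=(x,z)$ and

$$F(t,y):=\Big\{\Big(f_0(t,x)+\sum_i u_if_i(t,x),\ \eta\Big)\ \Big|\ u\in\mathbb R^m,\ \eta\ge L(t,x,u)\Big\}. \tag{1.2}$$

The necessary conditions for such problems, developed by Loewen and Rockafellar [18] and Ioffe [16], combine the Weierstrass condition with the Euler Lagrange inclusion

$$\dot p(t)\in\operatorname{co}\{\zeta\mid(\zeta,p(t))\in N_{\operatorname{Gr}F(t,\cdot)}(\bar y(t),\dot{\bar y}(t))\}\quad\text{a.e.} \tag{1.3}$$

Clarke [10] localized these conditions to velocities within a given radius of $\dot{\bar y}(t)$. Bettiol, Boccia and Vinter [7] extended this stratified theory to state constraints and used counter-examples to probe how far its hypotheses can be relaxed. One consequence of the theory ([10], [7, Cor. 2.3]) is that the necessary conditions hold if

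$$F(t,y)\cap(\dot{\bar y}(t)+N\bar{\mathbb B})\subset F(t,y')+(k(t)+\beta(t)N^\alpha)|y-y'|\bar{\mathbb B} \tag{1.4}$$

for all $N\ge0$ and all $y,y'$ near $\bar y(t)$, with $k$ and $\beta k^\alpha$ integrable. Any polynomial rate is allowed, but the ball is centred at the unknown velocity. What can be checked from the data alone is an estimate with the ball centred at the origin:

$$F(t,y)\cap N\bar{\mathbb B}\subset F(t,y')+C(1+N^\alpha)|y-y'|\bar{\mathbb B}. \tag{1.5}$$

For $\alpha=1$, (1.5) implies (1.4) along every trajectory. For large $\alpha$, the examples of Ball and Mizel [4] show that a minimizer need not have a multiplier on $[0,T]$.

In those examples the trouble is confined to a small set, and when the dynamics are $\dot x=u$ it always is. Tonelli's theorem, in the form proved by Clarke and Vinter [11], states that a minimizer is locally Lipschitz, and so satisfies the necessary conditions locally, on an open set of full measure. Every closed null set occurs as the exceptional set (Davie [14]), and some regularity of $L$ is needed for the classical differentiability conclusions (Gratwick and Preiss [15]). Clarke and Vinter [12] extended the theorem to linear time-invariant systems. For nonlinear systems, the published results that we know of impose growth conditions on the variation of $L$, and then prove that optimal controls are bounded, in some cases only for minimizers that are not abnormal. See Sarychev and Torres [20], Torres [22] and, for driftless systems, Bettiol and Mariconda [8]. They leave open a basic question: *under the hypotheses of existence theory, must a minimizer of a smooth problem satisfy the necessary conditions anywhere at all?*

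We show that the answer depends on the Lie brackets of the system.

First, the answer is negative for generic systems of high dimension. For each $m$ we construct one control, unbounded on every interval, with the following property. For every system whose brackets of length at most three are as independent as possible (at most four if $m=1$), this control is the unique optimal control for some analytic, uniformly convex Lagrangian. If the system also satisfies the Lie algebra rank condition, there is no multiplier on any interval. In particular, (1.5) does not guarantee even a local form of (1.3).

Second, Tonelli's theorem holds, with normal multipliers, for every system of step two and every $C^2$ superlinear Lagrangian. Neither convexity nor an upper growth bound is needed. Since the negative result includes a system of step three, two is the largest step for which this is true.

The method for the negative result is suggested by stratification. We look at the smallest control radius with which two points of a trajectory can be joined, and arrange that it tends to infinity, uniformly, as the points approach each other. A competitor that leaves the trajectory briefly must then use a large control, and a Lagrangian of the type introduced by Manià [19] makes this expensive. Obstructions to controllability that depend on the size of the control are familiar at an equilibrium. The competition between $\int x_1^2$ and $\int x_1^ku_2$ appears in Agrachev and Lee [2], and interpolation inequalities are used for single-input systems by Beauchard and Marbach [5]. The new point is that a single trajectory can meet such an obstruction at every time and at every small scale.

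For the positive result we truncate the control, as in the proof of Tonelli's theorem in [13]. We then repair the endpoint by Goh's second-order variations [3, Chap. 20] in the nilpotent approximation of the system. The use of these variations to obtain Lipschitz estimates in step two goes back to Agrachev and Lee [1].

**Notation.** $\bar{\mathbb B}$ is the closed unit ball, $\operatorname{Gr}$ denotes the graph, and $N_D$ is the limiting normal cone to a set $D$. "Interval" means compact interval of positive length, and "smooth" means $C^\infty$. The flow of a vector field $Y$ is $e^{tY}$, and $\operatorname{ad}_YZ=[Y,Z]=YZ-ZY$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Failure and Validity of Local Necessary Conditions

We use the following hypotheses.

**(H1)** The maps $f_0,\dots,f_m:\mathbb R\times\mathbb R^n\to\mathbb R^n$ are smooth.

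**(H2)** $L$ and its derivatives in $(x,u)$ up to order two are continuous in $(t,x,u)$. Moreover $L(t,x,u)/|u|\to\infty$ as $|u|\to\infty$, uniformly for $(t,x)$ in compact sets.

Consider the vector fields $X_0:=\partial_t+f_0$ and $X_i:=f_i$ $(1\le i\le m)$ on $\mathbb R^{1+n}$. For $q\in\mathbb R^{1+n}$, let $D^k(q)$ be the span of the values at $q$ of their brackets of length at most $k$. The fields themselves have length one.

Let $\mathfrak g_s$ be the space of Lie polynomials of degree at most $s$ in letters $e_0,\dots,e_m$. For $Z\in\mathfrak g_s$, let $Z_X$ be the vector field obtained by substituting $X_i$ for $e_i$.

**Definition.** The system satisfies the *rank condition* at $q$ if $D^k(q)=\mathbb R^{1+n}$ for some $k$. The least such $k$ is its *step* at $q$. The system is *free up to step $s$* at $q$ if the linear map $Z\mapsto Z_X(q)$ is injective on $\mathfrak g_s$.

Throughout the paper,
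$$s:=3\ \text{ if } m\ge2,\qquad s:=4\ \text{ if } m=1 .$$

**Theorem 2.1 (Failure on every interval).** *For each $m\ge1$ and $r\in[1,\infty)$ there is a control $\bar u\in L^r([0,1];\mathbb R^m)$, essentially unbounded on every interval, with the following property.*

*Take a system satisfying (H1), a time $T\in(0,1]$ and a process $(\bar x,\bar u)$ on $[0,T]$. Assume that the system is free up to step $s$ at each point $(t,\bar x(t))$. Put $x^0=\bar x(0)$ and $x^1=\bar x(T)$. Then there are a real analytic $L$ and constants $C,\alpha$ such that, for $t\in[0,T]$ and all $(x,u)$,*

$$L\ge|u|^2,\qquad \nabla_u^2L\ge \mathrm{Id},\qquad L+|\nabla_xL|\le C(1+|x|^2)(1+|u|^\alpha), \tag{2.1}$$

*and the following hold.*

*(i) $J(\bar x,\bar u)<\infty$, and every other feasible process has $J(x,u)\ge J(\bar x,\bar u)+3$. Hence $(\bar x,\bar u)$ is the unique minimizer for $L$, and for every continuous Lagrangian $\tilde L$ with $|\tilde L-L|\le1$.*

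*(ii) If the rank condition also holds at each point $(t,\bar x(t))$, then $(\bar x,\bar u)$ has no multiplier on any interval $I\subset[0,T]$. This remains true for every $C^1$ Lagrangian $\tilde L$ that is convex in $u$ and satisfies $|\tilde L-L|\le1$.*

The hypotheses on the system are generic as soon as the dimension permits them. Put $n(m):=\dim\mathfrak g_s-1$, that is,
$$n(1)=7,\qquad n(m)=m+\tfrac12m(m+1)+\tfrac13m(m+1)(m+2)\quad(m\ge2).$$

**Corollary 2.2.** *Let $n\ge n(m)$ and $x^0\in\mathbb R^n$. There is a set of smooth time-independent systems $(f_0,\dots,f_m)$, open and dense in the $C^\infty$ topology, with the following property. For each system in the set and all sufficiently small $T$, there are $x^1$ and an analytic $L$ satisfying (2.1) such that $(P)$ has a unique minimizer, whose control is essentially unbounded on every interval and which has no multiplier on any interval.*

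For differential inclusions we obtain the following.

**Corollary 2.3.** *For each $r\in[1,\infty)$ there is a multifunction $F:[0,1]\times\mathbb R^{14}\rightsquigarrow\mathbb R^{14}$, with closed graph and nonempty convex values, that satisfies (1.5) on each bounded set of states for some fixed $\alpha$, and has the following property. For a suitable linear terminal cost and affine endpoint constraints there is a unique minimizing $F$-trajectory $\bar y$. Its velocity belongs to $L^r$, and on every interval the only absolutely continuous solution of (1.3) is $p\equiv0$.*

The positive result uses a condition on a point $q$ and a control value $v$. Write $Y:=X_0+\sum_i v_iX_i$.

**(H3)** The rank condition holds at $q$ and, for each $k\ge2$,
$$D^k(q)=D^{k-1}(q)+\operatorname{span}\big\{\operatorname{ad}_Y^{k-1}X_i(q),\ \operatorname{ad}_Y^{k-2}[X_i,X_j](q)\ \big|\ 1\le i,j\le m\big\}.$$

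A *$W^{1,1}$ local minimizer* is a feasible process of finite cost that minimizes $J$ among the feasible processes whose states are sufficiently close to its own in $W^{1,1}$.

**Theorem 2.4 (Partial regularity).** *Assume (H1) and (H2), and let $(\bar x,\bar u)$ be a $W^{1,1}$ local minimizer for $(P)$. Let $\tau\in(0,T)$ be a Lebesgue point of $\bar u$ such that (H3) holds for $q=(\tau,\bar x(\tau))$ and $v=\bar u(\tau)$. Then, on some interval centred at $\tau$, the control $\bar u$ is essentially bounded and the process has a normal multiplier.*

*If in addition $L$ is smooth and $\nabla^2_uL$ is positive definite, then $\bar u$ agrees a.e. on that interval with a smooth function.*

The identity in (H3) is automatic for $k=2$, and for $k>2$ it is trivial if $D^2(q)=\mathbb R^{1+n}$. Since almost every time is a Lebesgue point, we obtain:

**Corollary 2.5.** *Assume (H1) and (H2), and suppose that the system has step at most two at every point. Then, for every $W^{1,1}$ local minimizer, the conclusions of Thm. 2.4 hold at all points of an open subset of $(0,T)$ of full measure.*

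## 3 Examples and Discussion

The first example shows that Cor. 2.5 does not extend to step three.

**Example 1.** Take $m=2$, $n=13$ and
$$
\begin{gathered}
\dot x_1=u_1,\quad \dot x_2=u_2,\quad \dot x_3=x_1,\quad \dot x_4=x_2,\quad \dot x_5=x_1u_2,\\
\dot x_6=x_3,\quad \dot x_7=x_4,\quad \dot x_8=x_5,\quad \dot x_9=x_1^2,\quad \dot x_{10}=x_1x_2,\\
\dot x_{11}=x_2^2,\quad \dot x_{12}=x_1^2u_2,\quad \dot x_{13}=x_2^2u_1 .
\end{gathered}
$$
The brackets of length two are
$$
\begin{aligned}
g_1&:=[f_1,f_0]=\partial_3+2x_1\partial_9+x_2\partial_{10},\\
g_2&:=[f_2,f_0]=\partial_4+x_1\partial_8+x_1\partial_{10}+2x_2\partial_{11},\\
g_3&:=[f_1,f_2]=\partial_5+2x_1\partial_{12}-2x_2\partial_{13}.
\end{aligned}
$$
The brackets $[g_1,f_0]$, $[g_2,f_0]$, $[g_3,f_0]$, $[f_1,g_1]$, $[f_2,g_1]$, $[f_2,g_2]$, $[f_1,g_3]$, $[f_2,g_3]$ are nonzero constant multiples of $\partial_6,\dots,\partial_{13}$. So the system has step three everywhere. As $\dim\mathfrak g_3=14$, it is also free up to step three everywhere. Both parts of Thm. 2.1 apply, with $T=1$.

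**Example 2.** Take $m=1$, $n=7$ and
$$\dot x_1=u,\quad \dot x_2=x_1,\quad \dot x_3=x_2,\quad \dot x_4=x_1^2,\quad \dot x_5=x_3,\quad \dot x_6=x_4,\quad \dot x_7=x_1^3 .$$
With $g:=[f_1,f_0]=\partial_2+2x_1\partial_4+3x_1^2\partial_7$, we have $[g,f_0]=\partial_3+2x_1\partial_6$ and $[f_1,g]=2\partial_4+6x_1\partial_7$. The brackets of length four give $\partial_5,\partial_6,\partial_7$. The system has step four and is free up to step four, so again both parts of Thm. 2.1 apply with $T=1$.

**Example 3.** For $\dot x=A(t)x+B(t)u$ with smooth coefficients, every bracket containing two controlled fields vanishes. So (H3) reduces to the rank condition, which is Kalman's condition in the time-invariant case. Thm. 2.4 therefore covers linear systems of any step. It requires more smoothness of $L$ than [12], but allows time-varying coefficients and does not require convexity.

The gap in Thm. 2.1(i) is not caused by a shortage of competitors. In case (ii) there is no multiplier with $\lambda=0$ on $[0,T]$, so the endpoint map is a submersion at $\bar u$. By the implicit function theorem, $\bar u$ is then an $L^r$ limit of smooth feasible controls. Each of them costs at least 3 more than $\bar u$.

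The proof of Thm. 2.4 changes the process only on a short interval. It therefore applies with arbitrary endpoint constraints, and also under an upper semicontinuous pathwise state constraint at times when that constraint is inactive.

The results have two limitations. The Lagrangian in Thm. 2.1 depends on the system, and we do not claim that a generic Lagrangian behaves in this way. Also, the two theorems do not classify all systems. For instance, they do not settle the case of single-input systems of step three that violate (H3).

## 4 Proof of Thm. 2.1 and Its Corollaries

We may assume that $r$ is an integer and $r\ge20$. For any control $u$ put $u_0\equiv1$. For an interval $I=[a,b]$ and indices $i_1,\dots,i_k\in\{0,\dots,m\}$, define the iterated integral of length $k$
$$S_{i_1\dots i_k}(u;I):=\int_{a<t_1<\dots<t_k<b}u_{i_1}(t_1)\cdots u_{i_k}(t_k)\,dt_1\cdots dt_k .$$
Write $U_i(t):=\int_a^tu_i$. Ordering the variables of integration shows that

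$$\int_IU_{i_1}\cdots U_{i_{k-1}}u_{i_k}\,dt\ \text{ is a sum of $(k-1)!$ iterated integrals of length } k. \tag{4.1}$$

Let $\Delta(u;I)$ be the largest absolute difference between an iterated integral of $u$ over $I$, of length at most $s$, and the corresponding one of $\bar u$. Constants in this section do not depend on $I$ or $u$.

**Proposition 4.1.** *There exist $\bar u\in L^r([0,1];\mathbb R^m)$, $\kappa\in(0,1/20]$ and $h_0>0$ with the following properties.*

*(a) If $I\subset[0,1]$ has length $h\le h_0$ and $|u|\le h^{-\kappa}$ a.e. on $I$, then $\Delta(u;I)\ge h^{s+1/2}$.*

*(b) If $c_0,\dots,c_m$ are absolutely continuous on an interval and $c_0+\sum_{i\ge1} c_i\bar u_i=0$ a.e. there, then all the $c_i$ vanish on that interval.*

Taking $u=\bar u$ in (a) shows that $\bar u$ is essentially unbounded on every interval.

*Proof for $m\ge2$.* Fix a smooth function $\phi\ge0$, supported in $[0,1]$ and not identically zero. For $j\ge1$ put $\epsilon_j=2^{-j/20}$, $l_j=\epsilon_j2^{-j}$ and
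$$\xi_j(t):=\epsilon_jl_j\sum_{i\in\mathbb Z}\phi\Big(\frac{t-i2^{-j}}{l_j}\Big),\qquad E_j:=\bigcup_{i\in\mathbb Z}[i2^{-j},\,i2^{-j}+l_j].$$
Then $\xi_j\ge0$ vanishes off $E_j$, the set $E_j\cap[0,1]$ has measure $\epsilon_j$, and
$$|\dot\xi_j|\le C\epsilon_j,\qquad |\ddot\xi_j|\le C2^j .$$
In particular $\xi:=\sum_j\xi_j$ is $C^1$. Put $\kappa=1/(120r)$ and
$$\bar u_1:=\dot\xi,\qquad \bar u_2:=\sum_{j\ge1}2^{3\kappa j}\mathbf 1_{E_j}.$$
The $j$-th term of $\bar u_2$ has $L^r$ norm $2^{-j/(40r)}$, so $\bar u_2\in L^r$. For $i\ge3$, let the $\bar u_i$ be bounded increasing functions whose sets of jumps are dense and pairwise disjoint.

(a) Let $I=[a,b]$ have small length $h$. Choose $k$ with $2^{1-k}\le h<2^{2-k}$, and put $N=h^{-\kappa}$. Let $\ell$ be the affine function tangent to $\sum_{j\le k/2}\xi_j$ at $a$, and let $\beta$ be its slope, so that $|\beta|\le C$. On $I$,
$$\bar g:=\xi-\ell=\zeta+e,\qquad \zeta:=\sum_{j>k/2}\xi_j,\qquad |e|\le C2^{k/2}h^2\le Ch^{3/2}.$$
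Since $I$ contains a whole bump of $\xi_k$,
$$\int_I\zeta^2\ge c\,\epsilon_k^2l_k^3\ge ch^{13/4}.$$
On $E:=\bigcup_{j>k/2}E_j$ we have $\bar u_2\ge h^{-3\kappa/2}\ge2N$. Off $E$ we have $\zeta=0$ and $\bar u_2\ge0$. Therefore, for small $h$,

$$\int_I\bar g^2(\bar u_2-N)\,dt\ \ge\ N\Big(\frac12\int_I\zeta^2-\int_Ie^2\Big)\ \ge\ cNh^{13/4}. \tag{4.2}$$

Now consider the functional
$$u\mapsto\int_I\big(\bar g(a)+U_1-\beta U_0\big)^2(u_2-N)\,dt .$$
At $\bar u$ it equals the left side of (4.2), and it is nonpositive whenever $|u|\le N$. By (4.1) it is a linear combination of iterated integrals of length at most three, with coefficients bounded by $CN$. So $|u|\le N$ implies $\Delta(u;I)\ge ch^{13/4}\ge h^{7/2}$ for small $h$.

(b) By (a), $\bar u_2$ is essentially unbounded on every interval, because the other components are bounded. Hence $c_2\equiv0$. Comparing one-sided limits at the jumps of $\bar u_i$ then gives $c_i\equiv0$ for $i\ge3$.

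Suppose that $c_1\not\equiv0$. Then $\dot\xi=-c_0/c_1$ is absolutely continuous on a subinterval. Since $\sum\epsilon_j<\infty$, we can find a point $\tau$ at which $\dot\xi$ is differentiable and an index $j_1$ such that $\tau\notin E_j$ for all $j>j_1$. The function $\sum_{j>j_1}\xi_j$ vanishes at $\tau$ together with its derivative, and is twice differentiable there. So it is $O(|t-\tau|^2)$. But for every $k>j_1$ it exceeds $c2^{-11k/10}$ somewhere within distance $2^{1-k}$ of $\tau$. This contradiction gives $c_1\equiv0$, and then $c_0\equiv0$. $\square$

*Proof for $m=1$.* Put $M=4^{r+1}$, $B=M^{20}$, $Q=B/M$ and $\kappa=\log2/\log B\le 1/840$.

A *cell of level $j\ge1$* is an interval $[iB^{-j},(i+1)B^{-j}]$ with $i\in\mathbb Z$. The *tent* on such a cell is the continuous function that vanishes off the cell and has slopes $4^j$ and $-4^j$ on its left and right halves. Its *corners* are the endpoints and the midpoint of the cell. We place a tent on the cell if

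- $M^j$ divides $i$, or
- an endpoint of the cell is a corner of a tent placed at level $j-1$.

Since $B$ is even, every corner is flanked on both sides by tents of every higher level. Let $\xi_j$ be the sum of the tents of level $j$.

For an interval $I$ of length $h\le1$, let $n_j(I)$ be the number of tents of level $j$ whose cells lie in $I$, with $n_0(I)=0$. At most two other tents of level $j$ meet $I$. The two rules give
$$n_j(I)\le hQ^j+1+6(n_{j-1}(I)+2).$$
The first rule also shows that $n_j(I)=0$ forces $h\le2Q^{-j}$. By induction on $i$,

$$n_j(I)=0\quad\Longrightarrow\quad h\le2Q^{-j}\ \text{ and }\ n_{j+i}(I)\le4Q^i\ \text{ for all } i\ge0. \tag{4.3}$$

Apply this with $I=[0,1]$ and $j=0$. The tents of level $i$ cover measure at most $4M^{-i}$, so $\|\dot\xi_i\|_{L^r}\le 4^{(1-i)/r}$. Hence $\xi:=\sum_j\xi_j$ is absolutely continuous, $0\le\xi\le1$, and $\bar u:=\dot\xi\in L^r$.

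Next apply (4.3) with $j=k$ to one half $K$ of a cell of level $k$. The tents of higher level cover at most $4B^{-k}/(M-1)\le B^{-k}/4$ of its length. Thus

$$\xi=\sum_{j\le k}\xi_j\ \text{ on a subset $K'\subset K$ of measure at least } B^{-k}/4. \tag{4.4}$$

Part (b) follows at once from the unboundedness given by (a). To prove (a), let $I=[a,b]$ have small length $h$, and choose $k$ with $B^{1-k}\le h<B^{2-k}$. Then $h^{-\kappa}\le2^k\le4h^{-\kappa}$. Suppose, for a contradiction, that $|u|\le2^k$ on $I$ and $\Delta(u;I)<h^{9/2}$.

*Step 1: removal of an affine part.* We have $\int_IU_1^2\le4^kh^3$, so (4.1) gives

$$\int_I(\xi-\xi(a))^2\,dt\le2\cdot4^kh^3. \tag{4.5}$$

The square of an affine function of slope $\beta$ has integral at least $\beta^2\omega^3/12$ over any set of measure $\omega$. By (4.4) and (4.5), the slope of $\sum_{j\le k}\xi_j$ on every half-cell of level $k$ in $I$ therefore has modulus at most $C2^k$. Under a tent of level $k$ its modulus is at least $\frac23 4^k$. So $n_k(I)=0$ when $h$ is small.

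It follows that $I$ contains no corner of level less than $k$, since one of the two flanking tents of level $k$ would lie in $I$. Thus $\ell:=\sum_{j<k}\xi_j$ is affine on $I$. Put
$$\bar g:=\xi-\ell=\sum_{j\ge k}\xi_j\ge0 .$$
Take a cell of level $k$ in $I$, and let $K$ be one of its halves. The cell carries no tent of level $k$. So the slope $\beta$ of $\ell$ satisfies $|\beta|\le C2^k$, and $\bar g=0$ on $K'$. On $K'$ we have $\xi(t)-\xi(a)=\beta(t-a)-\bar g(a)$, and (4.5) yields $\bar g(a)\le C2^kh$.

*Step 2: one tent dominates.* Let $j\ge k$ be the largest index with $n_j(I)=0$, which exists by (4.3). As before, $I$ contains no corner of level less than $j$. The tents of levels $k,\dots,j-1$ are shorter than $I$, so they do not meet $I$.

Among the tents of level at least $j$, let $\Theta$ be one that maximizes $\mu:=\int_I\Theta^2$. The square of a whole tent of level $i$ has integral $(16B^{-3})^i/12$, and $I$ contains a whole tent of level $j+1$. Since $Q=B^{19/20}$, (4.3) gives

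$$ch^{60/19}\le\mu\le1. \tag{4.6}$$

At most two tents of level $j$ meet $I$. For $i\ge1$, at most $6Q^i$ tents of level $j+i$ meet $I$, and the square of each has integral at most $(16B^{-3})^{i-1}\mu$. Summing the $L^2(I)$ norms of the levels gives

$$\int_I\bar g^2\le C\mu. \tag{4.7}$$

Let $A=\max_I\Theta$. The slopes of $\Theta$ have modulus at least $4^k$, so $\mu\le4^{-k}A^3$. On the intersection of $I$ with its cell, of length $\omega$ say, $\Theta$ is concave and nonnegative. Hence $\int_I\Theta^3\ge A^3\omega/4\ge A\mu/4$, and

$$\int_I\bar g^3\ge\tfrac14\,4^{k/3}\mu^{4/3}. \tag{4.8}$$

*Step 3: comparison.* Put $g:=\bar g(a)+U_1-\beta U_0$. By (4.1) and (4.6), as $h\to0$,
$$\Big|\int_I(g^2-\bar g^2)\Big|+\Big|\int_I(g^3-\bar g^3)\Big|\le C8^kh^{9/2}=o(\mu^{4/3}).$$
In particular $\int_Ig^2\le C\mu$, by (4.7). The function $g$ has Lipschitz constant at most $C2^k$, and $\|g\|_\infty\le C2^kh$. So $|g|\ge\frac12\|g\|_\infty$ on a subinterval of length $c2^{-k}\|g\|_\infty$. This gives $\|g\|_\infty^3\le C2^k\mu$, and therefore
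$$\int_I\bar g^3\le\|g\|_\infty\int_Ig^2+o(\mu^{4/3})\le C2^{k/3}\mu^{4/3}.$$
For large $k$ this contradicts (4.8). $\square$

From now on the system and the process $(\bar x,\bar u)$ are as in Thm. 2.1. We first show that nearby points of $\bar x$ cannot be joined, even approximately, by a control of moderate size.

**Lemma 4.2.** *There is $h_1>0$ such that no process $(x,u)$ on an interval $I=[a,b]\subset[0,T]$ of length $h\le h_1$ satisfies*

$$|x(a)-\bar x(a)|\le h^5,\qquad|x(b)-\bar x(b)|\le h^5,\qquad\int_{I\cap\{|u|>h^{-\kappa}\}}|u|\,dt\le h^5. \tag{4.9}$$

*Proof.* Suppose that (4.9) holds. Both $\int_I(1+|u|)$ and $\int_I(1+|\bar u|)$ are at most $\rho:=Ch^{19/20}$. For small $h$, the curve $q(t):=(t,x(t))$ therefore stays in a fixed compact neighbourhood of the graph of $\bar x$. For each coordinate function $\pi$, repeated integration gives
$$\pi(q(b))=\pi(q(a))+\sum_{k=1}^s\ \sum_{i_1,\dots,i_k}S_{i_1\dots i_k}(u;I)\,(X_{i_1}\cdots X_{i_k}\pi)(q(a))+O(\rho^{s+1}).$$

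Chen's theorem [9] states that the logarithm of the formal series $1+\sum S_{i_1\dots i_k}e_{i_1}\cdots e_{i_k}$ is a Lie series. Let $Z\in\mathfrak g_s$ be its truncation at degree $s$. The part of $Z$ of degree $k$ is $O(\rho^k)$. Comparison with the Taylor expansion of $\pi\circ e^{Z_X}$ gives the familiar formula (cf. [21])
$$q(b)=e^{Z_X}(q(a))+O(\rho^{s+1}).$$
The same holds for $(\bar x,\bar u)$, with an element $\bar Z\in\mathfrak g_s$. Since $h^5=O(\rho^{s+1})$, (4.9) gives, with $\bar q=(a,\bar x(a))$,
$$|e^{Z_X}(\bar q)-e^{\bar Z_X}(\bar q)|\le C\rho^{s+1}.$$

The differential at $0$ of $Z\mapsto e^{Z_X}(\bar q)$ is $Z\mapsto Z_X(\bar q)$. It is injective, uniformly for $\bar q$ in the compact graph of $\bar x$. So $|Z-\bar Z|\le C\rho^{s+1}$ for small $h$. The iterated integrals of length at most $s$ are polynomials in $Z$, whence
$$\Delta(u;I)\le C\rho^{s+1}\le Ch^{s+3/4}.$$
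Replacing $u$ by $0$ where $|u|>h^{-\kappa}$ changes these iterated integrals by at most $Ch^5$. For small $h$, the resulting control contradicts Prop. 4.1(a). $\square$

Fix an integer $\alpha$ with $\kappa(\alpha-1)\ge105$.

**Lemma 4.3.** *There is $\epsilon_0>0$ such that every feasible process other than $(\bar x,\bar u)$ satisfies*
$$\int_0^T|x-\bar x|^2(1+|u|^\alpha)\,dt\ge\epsilon_0 .$$

*Proof.* The vectors $f_1,\dots,f_m$ are independent along $\bar x$, so $x=\bar x$ implies $u=\bar u$ a.e. We may thus suppose that $d:=|x-\bar x|$ has maximum $D>0$, and that the integral is less than some $\epsilon_0\le1$. We obtain a contradiction when $\epsilon_0$ is small.

Where $d\le1$ we have

$$|\dot d|\le C(1+|u|+|\bar u|). \tag{4.10}$$

Integrate $d^2|\dot d|$ up to the first time at which $d=\min\{D,1\}$, using the Cauchy–Schwarz inequality for the term containing $\bar u$. This gives $\min\{D,1\}^3\le C\sqrt{\epsilon_0}$. So $D$ is small when $\epsilon_0$ is.

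Let $(a',b')$ be a component of $\{d>D^{10}\}$ that contains a maximum point of $d$. Since $d(0)=d(T)=0$, we have $d(a')=d(b')=D^{10}$. Also
$$\int_{a'}^{b'}|u|^\alpha\,dt\le D^{-20}.$$
As $\alpha\ge100$, (4.10) and Hölder's inequality give
$$D/2\le C(b'-a')^{19/20}D^{-1/5}.$$
Hence $b'-a'\ge cD^{24/19}\ge D^2$.

If $b'-a'\le D^{1/5}$, take $I=[a',b']$. Otherwise take any interval $I\subset[a',b']$ of length $D^{1/5}$. In both cases the length $h$ of $I$ satisfies $h\le D^{1/5}\le h_1$, and $d\le h^5$ at both ends of $I$. Finally,
$$\int_{I\cap\{|u|>h^{-\kappa}\}}|u|\,dt\le h^{\kappa(\alpha-1)}D^{-20}\le h^{105}h^{-100}=h^5 .$$
This contradicts Lemma 4.2. $\square$

**Proof of Thm. 2.1**

(i) Let $\theta\ge0$ be a smooth, convex, nondecreasing function on $[0,\infty)$ with $\theta(\rho)=0$ for $\rho\le1$ and $\theta(\rho)=\rho-2$ for $\rho\ge3$. Then $\theta(\rho)\le\rho$. Define smooth convex functions
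$$\chi_0(u):=1,\qquad\chi_j(u):=2^{\alpha j}\theta(2^{-j}|u|)\quad(j\ge1).$$
For $j\ge1$, we have $\chi_j(u)\le2^{(\alpha-1)j}|u|$ everywhere, $\chi_j(u)=0$ when $|u|\le2^j$, and $\chi_j(u)\ge2^{\alpha j}$ when $|u|\ge3\cdot2^j$. So the sum $\sum_j\chi_j$ is locally finite, and
$$c(1+|u|^\alpha)\le\sum_{j\ge0}\chi_j(u)\le C(1+|u|^\alpha).$$

Given $A\ge1$, choose polynomial curves $z_j(t)$ with $A|z_j-\bar x|^2\le2^{-\alpha j}$ on $[0,T]$. Put
$$L_0(t,x,u):=|u|^2+A\sum_{j\ge0}|x-z_j(t)|^2\chi_j(u).$$
This function is smooth, satisfies (2.1), and has $\nabla_u^2L_0\ge2\,\mathrm{Id}$.

By Whitney's approximation theorem [23], a $C^2$ function on Euclidean space can be approximated by a real analytic function, uniformly on the whole space, together with its derivatives up to order two. Applying this to $L_0+1$, we obtain an analytic $L$ that satisfies (2.1) and $L_0\le L\le L_0+2$.

Our choice of the $z_j$ gives $A\sum_j|\bar x(t)-z_j(t)|^2\chi_j(u)\le1+|u|$. Consequently

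$$L(t,\bar x(t),u)\le|u|^2+|u|+3. \tag{4.11}$$

Using $|x-z_j|^2\ge\frac12|x-\bar x|^2-|\bar x-z_j|^2$, we also get
$$L(t,x,u)\ge cA|x-\bar x(t)|^2(1+|u|^\alpha)-2,$$
with $c$ independent of $A$. Thus $J(\bar x,\bar u)$ is bounded independently of $A$, while by Lemma 4.3 every other feasible process costs at least $cA\epsilon_0-2$. A large $A$ gives the gap of 3. Replacing $L$ by $\tilde L$ changes each cost by at most $T\le1$, and (i) follows.

(ii) Let $(p,\lambda)$ satisfy (1.1) on an interval $I$, for a Lagrangian $\tilde L$ as in the statement. If $\lambda>0$, then $\nabla_u\tilde L(t,\bar x,\bar u)$ is essentially bounded on $I$. By convexity,
$$|\bar u|\,|\nabla_u\tilde L(t,\bar x,\bar u)|\ge\tilde L(t,\bar x,\bar u)-\tilde L(t,\bar x,0)\ge|\bar u|^2-C .$$
So $\bar u$ is essentially bounded on $I$, which is false.

Hence $\lambda=0$. For a smooth field $Z$ on $\mathbb R^{1+n}$ with zero $t$-component, put $c_Z(t):=p(t)\cdot Z(t,\bar x(t))$. This function is absolutely continuous, and the adjoint equation gives
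$$\dot c_Z=c_{[X_0,Z]}+\sum_{i=1}^m\bar u_i\,c_{[X_i,Z]}\quad\text{a.e.}$$
By Prop. 4.1(b), $c_Z\equiv0$ implies $c_{[X_i,Z]}\equiv0$ for $i=0,\dots,m$. The second equation in (1.1) says that $c_{X_i}\equiv0$ for $i\ge1$. By induction, $p(t)$ annihilates $X_1,\dots,X_m$ and all brackets of length at least two. By the rank condition these span $\{0\}\times\mathbb R^n$. So $p\equiv0$, and there is no multiplier. $\square$

**Proof of Cor. 2.2**

Consider the systems that, at $(0,x^0)$, are free up to step $s$ and satisfy $D^n=\mathbb R^{1+n}$. Each of these two conditions says that at least one of finitely many polynomials in the $n$-jets of the $f_i$ at $x^0$ is nonzero. So each defines an open set of systems, which is dense provided that it is nonempty.

A chain of $n$ integrators satisfies the second condition. For the first, let $G$ be the simply connected free nilpotent group with Lie algebra $\mathfrak g_s$. Let $G_1\cong\mathbb R^{n(m)}$ be the normal subgroup whose Lie algebra is spanned by $e_1,\dots,e_m$ and all brackets of length at least two. Write the elements of $G$ as $\exp(te_0)x$ with $x\in G_1$. The left-invariant fields $e_0,\dots,e_m$ then take the form
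$$\partial_t+f_0(x),\quad f_1(x),\ \dots,\ f_m(x),$$
and they are free up to step $s$ everywhere. If $n>n(m)$, append equations $\dot x_l=0$.

For a system in the resulting open dense set, both conditions hold near $(0,x^0)$. For small $T$, the trajectory of $\bar u$ starting at $x^0$ exists on $[0,T]$ and its graph stays in that neighbourhood. Now apply Thm. 2.1. $\square$

**Proof of Cor. 2.3**

Apply Thm. 2.1, with $2r$ in place of $r$, to Example 1. Define $F$ by (1.2), and minimize $z(1)$ subject to $x(0)=x^0$, $x(1)=x^1$ and $z(0)=0$.

The control is given by the first two components of the velocity. So $F$ has closed graph and convex values, and $\operatorname{Gr}F(t,\cdot)$ is a smooth manifold with boundary. Estimate (1.5) follows from (2.1), by keeping $u$ and $\eta-L$ fixed as the state changes. By Thm. 2.1(i), the unique minimizer is $(\bar x,\bar z)$ with $\dot{\bar z}=L(t,\bar x,\bar u)$. Its velocity lies in $L^r$ by (4.11).

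A vector $((\zeta,\zeta_z),(p,-\lambda))$ is normal to $\operatorname{Gr}F(t,\cdot)$ at the reference point exactly when
$$\lambda\ge0,\qquad\zeta_z=0,\qquad\zeta=-\nabla_xH,\qquad\nabla_uH=0 .$$
So a solution $(p,-\lambda)$ of (1.3) has constant $\lambda\ge0$ and satisfies (1.1). It vanishes by Thm. 2.1(ii). $\square$

## 5 Proof of Thm. 2.4

Put $Y_0:=Y$ and $Y_i:=X_i$ for $i\ge1$. These fields generate the same spaces $D^k(q)$ as $X_0,\dots,X_m$.

We use the nilpotent approximation ([6], [17, §2.1]). At any point $q$ where the rank condition holds, there are *privileged coordinates* $y=(y_0,\dots,y_n)$ centred at $q$, with positive integer weights $k_0,\dots,k_n$, that have the following properties.

- $D^k(q)$ is spanned by the vectors $\partial/\partial y_l$ with $k_l\le k$.
- Let $\delta_h$ be the dilation $(y_l)\mapsto(h^{k_l}y_l)$. As $h\downarrow0$, the fields $Y_i^h:=h(\delta_{1/h})_*Y_i$ converge locally uniformly, with all derivatives, to polynomial fields $\hat Y_i$.
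- The $l$-th component of $\hat Y_i$ depends only on coordinates of weight less than $k_l$.

Coordinates are privileged precisely when each $y_l$ has nonholonomic order $k_l$ at $q$. Since $Y_0t=1$, the function $t-\tau$ has order one and can replace one of the coordinates of weight one. We therefore take $y_0=t-\tau$. The first two properties imply:

$$\begin{gathered}\text{a bracket of length $k$ of the $\hat Y_i$, evaluated at $0$, is the}\\ \text{component of weight $k$ of the same bracket of the $Y_i$ at $q$.}\end{gathered} \tag{5.1}$$

On $[\tau-h,\tau+h]$, write $t=\tau+h\sigma$ and $u(t)=v+w(\sigma)$, and apply $\delta_{1/h}$. The system becomes
$$y'=Y_0^h(y)+\sum_{i=1}^mw_iY_i^h(y),\qquad\sigma\in[-1,1].$$
Let $\bar w_h$ correspond to $\bar u$. Since $\tau$ is a Lebesgue point, $\|\bar w_h\|_{L^1}\to0$. The rescaled reference trajectory passes through $0$ at $\sigma=0$, so it converges uniformly to $\gamma(\sigma):=e^{\sigma\hat Y_0}(0)$.

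Start the rescaled system at $\sigma=-1$ from the reference trajectory. Let $\mathcal E_h(w)\in\mathbb R^n$ be the value of $(y_1,\dots,y_n)$ at $\sigma=1$. Let $x_w(\sigma)$ be the state in the original coordinates, and put
$$J_h(w):=\int_{-1}^1L(\tau+h\sigma,x_w(\sigma),v+w(\sigma))\,d\sigma .$$
Define $\mathcal E_0$ in the same way for the fields $\hat Y_i$, starting from $\gamma(-1)$.

The limit system is triangular, so its trajectories with $\|w\|_{L^1}\le3$ stay in a compact set. Gronwall's inequality, applied to the system and its variational equations, gives the following on the ball $\|w\|_{L^1}\le3$, for small $h$.

**(A1)** The maps $\mathcal E_h$ have uniformly bounded derivatives up to order three. They converge uniformly to $\mathcal E_0$, together with their first two derivatives.

**(A2)** The difference $x_w-\bar x(\tau)$ and its first two derivatives with respect to $w\in L^1$ are $O(h)$, uniformly in $\sigma$ and $w$.

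The factor $h$ in (A2) comes from $\delta_h$, since all weights are at least one.

**Lemma 5.1.** *There are bounded controls $\phi_1,\dots,\phi_K$, with $\|\sum z_l\phi_l\|_\infty\le|z|$ for $z\in\mathbb R^K$, such that $\Phi_0(z):=\mathcal E_0(\sum z_l\phi_l)$ has the following property. For every unit vector $\nu\in\mathbb R^n$, either $\nu\cdot D\Phi_0(0)\ne0$, or $\nu\cdot D^2\Phi_0(0)$ is negative definite on a subspace of dimension $n+1$.*

*Proof.* The property is open in $\nu$ and is preserved when further controls are added. By compactness of the sphere and a final rescaling, it is enough to find suitable controls for one fixed $\nu$.

Put $\pi(y)=\nu\cdot(y_1,\dots,y_n)$. For a vector field $Z$ put
$$Z^\sigma:=(e^{(1-\sigma)\hat Y_0})_*Z,\qquad c_Z(\sigma):=(Z^\sigma\pi)(\gamma(1)).$$
Then $c_Z'=c_{[\hat Y_0,Z]}$. Along a trajectory of the limit system, $\eta(\sigma):=e^{(1-\sigma)\hat Y_0}(y(\sigma))$ solves $\eta'=\sum_{i\ge1} w_i\hat Y_i^\sigma(\eta)$ with $\eta(-1)=\gamma(1)$. Therefore
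$$\nu\cdot(\mathcal E_0(w)-\mathcal E_0(0))=\sum_{i\ge1}\int_{-1}^1c_{\hat Y_i}w_i\,d\sigma+\mathcal Q(w)+O(\|w\|_{L^1}^3),$$
where
$$\mathcal Q(w):=\sum_{i,j\ge1}\iint_{\sigma'<\sigma}(\hat Y_i^{\sigma'}\hat Y_j^\sigma\pi)(\gamma(1))\,w_i(\sigma')w_j(\sigma)\,d\sigma'd\sigma .$$
If $c_{\hat Y_i}\not\equiv0$ for some $i\ge1$, one control gives the first alternative. Suppose then that all these functions vanish.

We claim that $c_{[\hat Y_i,\hat Y_j]}\not\equiv0$ for some $i,j\ge1$. Otherwise, differentiation at $\sigma=0$ shows that the covector $d(\pi\circ e^{\hat Y_0})(0)$ annihilates all the vectors
$$\operatorname{ad}^k_{\hat Y_0}\hat Y_i(0),\qquad\operatorname{ad}^k_{\hat Y_0}[\hat Y_i,\hat Y_j](0)\qquad(k\ge0,\ \ i,j\ge1).$$
By (H3) and (5.1), these vectors span the hyperplane $\{y_0=0\}$. Since $e^{\hat Y_0}$ maps that hyperplane diffeomorphically onto $\{y_0=1\}$, we would get $\nu=0$. This proves the claim.

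Exchanging $i$ and $j$ if necessary, we have $c_{[\hat Y_i,\hat Y_j]}<0$ on some interval inside $(-1,1)$. For a smooth function $a$ supported there, define a control $w^{a,\omega}$ by
$$w_i=a(\sigma)\cos\omega\sigma,\qquad w_j=a(\sigma)\sin\omega\sigma,$$
with all other components zero. Integration by parts in $\sigma'$ and the Riemann–Lebesgue lemma give
$$\lim_{\omega\to\infty}\omega\,\mathcal Q(w^{a,\omega})=\frac12\int_{-1}^1a^2\,c_{[\hat Y_i,\hat Y_j]}\,d\sigma .$$
Let $a$ range over a fixed space of dimension $n+1$. For large $\omega$, the quadratic form $a\mapsto\mathcal Q(w^{a,\omega})$ is negative definite on that space. This gives the second alternative. $\square$

The next lemma corrects an endpoint error at a cost proportional to the error, even though the correction itself may be much larger than the error.

**Lemma 5.2.** *For each $C_1>0$ there are $C_2,\epsilon>0$ with the following property. Let $\Phi$ and $\psi$ be $C^2$ maps from the closed unit ball of $\mathbb R^K$ to $\mathbb R^n$ and $\mathbb R$, and let $b\in\mathbb R^n$. Suppose that*
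$$\|\Phi-\Phi_0\|_{C^2}\le\epsilon,\qquad|D\psi|\le C_1,\qquad|D^2\psi|\le C_1,\qquad|\Phi(0)-b|\le\epsilon .$$
*Then there is $z$ in the ball with $\Phi(z)=b$ and $\psi(z)\le\psi(0)+C_2|\Phi(0)-b|$.*

*Proof.* Every subspace of dimension $n+1$ meets $\ker D\Phi(z)$ nontrivially. By Lemma 5.1 and compactness, there are $c>0$ and $\rho\in(0,1)$ such that, whenever $\|\Phi-\Phi_0\|_{C^2}\le\rho$, $|z|\le\rho$ and $|\nu|=1$,

$$|\nu\cdot D\Phi(z)|\ge c\quad\text{or}\quad\nu\cdot D^2\Phi(z)(\zeta,\zeta)\le-c\ \text{ for some unit }\zeta\in\ker D\Phi(z). \tag{5.2}$$

Put $\Lambda=(C_1+1)/\rho$. Choose $C_2>(C_1+2\Lambda)/c$, and then $\epsilon\le\rho$ with $C_2\epsilon<\rho$. Let $z$ minimize
$$\psi(z)+\Lambda|z|^2+C_2|\Phi(z)-b|\quad\text{over }|z|\le\rho .$$
On the boundary this function is at least $\psi(0)+\rho$, which exceeds its value at $0$. So $z$ is interior.

Suppose that $\Phi(z)\ne b$, and let $\nu$ be the unit vector in the direction $\Phi(z)-b$. The first and second order conditions for a minimum give
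$$C_2|\nu\cdot D\Phi(z)|\le C_1+2\Lambda,\qquad C_2\,\nu\cdot D^2\Phi(z)(\zeta,\zeta)\ge-(C_1+2\Lambda)$$
for all unit $\zeta\in\ker D\Phi(z)$. This contradicts (5.2). Hence $\Phi(z)=b$, and comparison with the value at $0$ gives the inequality. $\square$

We can now remove the endpoint constraint by a penalty whose constant is the same for every control radius.

**Lemma 5.3.** *There are $C_2,\epsilon_1>0$ with the following property. For each $N\ge1$ and all sufficiently small $h$, depending on $N$,*

$$J_h(\bar w_h)\le J_h(w)+C_2|\mathcal E_h(w)-\mathcal E_h(\bar w_h)| \tag{5.3}$$

*for all $w$ with $\|w\|_\infty\le N$ and $\|w\|_{L^1}\le\epsilon_1$.*

*Proof.* Let $\epsilon_1\le1$ and $G:=\{\sigma\mid|w(\sigma)|\le1\}$. The complement of $G$ has measure at most $\epsilon_1$. For $|z|\le1$ put
$$w^z:=w+\mathbf 1_G\sum_lz_l\phi_l,\qquad\Phi(z):=\mathcal E_h(w^z),\qquad\psi(z):=J_h(w^z).$$

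On $G$ we have $|w^z|\le2$. By (H2) and (A2), the first two $z$-derivatives of the integrand of $\psi$ are bounded there independently of $N$. Off $G$ the control does not depend on $z$, so by (A2) these derivatives are at most $C(N)h$. Thus $|D\psi|$ and $|D^2\psi|$ are bounded by a constant $C_1$ independent of $N$ and $\epsilon_1$, once $h$ is small in terms of $N$.

Take $C_2$ and $\epsilon$ from Lemma 5.2. By (A1) we can fix $\epsilon_1$, independently of $N$, so that for small $h$
$$\|\Phi-\Phi_0\|_{C^2}\le\epsilon,\qquad|\Phi(0)-\mathcal E_h(\bar w_h)|\le\epsilon .$$
Lemma 5.2 then gives $z$ such that $\mathcal E_h(w^z)=\mathcal E_h(\bar w_h)$ and $J_h(w^z)$ is at most the right side of (5.3).

Insert the corresponding process into $(\bar x,\bar u)$ on $[\tau-h,\tau+h]$. The result is feasible. The $W^{1,1}$ distance of its state from $\bar x$ is at most
$$C(N)h+\int_{\tau-h}^{\tau+h}|\dot{\bar x}|\,dt,$$
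which tends to zero with $h$. Local minimality gives $J_h(\bar w_h)\le J_h(w^z)$, and (5.3) follows. $\square$

**Completion of the proof**

*Boundedness.* By (A1), the maps $\mathcal E_h$ have a common Lipschitz constant $C_3$. By (H2), we can fix $N\ge1$ such that
$$L(t,x,v+w)-L(t,x,v)\ge(C_2C_3+2)|w|$$
whenever $|w|>N$ and $(t,x)$ lies in a fixed neighbourhood of $q$. Put
$$w:=\bar w_h\mathbf 1_{\{|\bar w_h|\le N\}},\qquad\delta:=\|w-\bar w_h\|_{L^1}.$$
Replacing $\bar w_h$ by $w$ in the cost, with the state held fixed, lowers it by at least $(C_2C_3+2)\delta$. By (A2), the state then changes by at most $Ch\delta$. Since $|w|\le N$, this raises the cost by at most $C(N)h\delta$, which is at most $\delta$ for small $h$. Therefore
$$J_h(w)+C_2|\mathcal E_h(w)-\mathcal E_h(\bar w_h)|\le J_h(\bar w_h)-\delta .$$
For small $h$ we have $\|w\|_{L^1}\le\|\bar w_h\|_{L^1}<\epsilon_1$, so (5.3) gives $\delta=0$. That is, $|\bar u-v|\le N$ a.e. on $[\tau-h,\tau+h]$.

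*Normality.* Fix $h$ so small that the above holds and Lemma 5.3 also applies with $N+1$. Then (5.3) holds for all $w$ near $\bar w_h$ in $L^\infty$. The maps $J_h$ and $\mathcal E_h$ are differentiable there, so $DJ_h(\bar w_h)$ vanishes on $\ker D\mathcal E_h(\bar w_h)$.

In the original coordinates, this means that for some $\nu\in\mathbb R^n$ the functional
$$u\mapsto\nu\cdot x(\tau+h)-\int_{\tau-h}^{\tau+h}L(t,x,u)\,dt$$
is stationary at $\bar u$, where $x$ starts from $\bar x(\tau-h)$. Let $p$ solve the adjoint equation in (1.1) with $\lambda=1$ and $p(\tau+h)=\nu$. The derivative of the functional in a bounded direction $u'$ is $\int\nabla_uH\cdot u'\,dt$. Hence $\nabla_uH=0$ a.e., and $(p,1)$ is a multiplier.

*Smoothness.* Suppose that $L$ is smooth and $\nabla_u^2L$ is positive definite. By superlinearity, $\nabla_uL(t,x,\cdot)$ is a diffeomorphism of $\mathbb R^m$. So $\nabla_uH=0$ gives $\bar u=\mathcal U(t,\bar x,p)$ a.e., for a smooth map $\mathcal U$. The pair $(\bar x,p)$ then solves a smooth differential equation, and $\bar u$ agrees a.e. with a smooth function. $\square$

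## References

[1] A. Agrachev and P. Lee. *Optimal transportation under nonholonomic constraints*. Trans. Amer. Math. Soc. 361, 2009, pp. 6019–6047.

[2] A. Agrachev and P. W. Y. Lee. *Continuity of optimal control costs and its application to weak KAM theory*. Calc. Var. Partial Differential Equations 39, 2010, pp. 213–232.

[3] A. A. Agrachev and Yu. L. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, Berlin, 2004.

[4] J. M. Ball and V. J. Mizel. *One-dimensional variational problems whose minimizers do not satisfy the Euler–Lagrange equation*. Arch. Rational Mech. Anal. 90, 1985, pp. 325–388.

[5] K. Beauchard and F. Marbach. *Quadratic obstructions to small-time local controllability for scalar-input systems*. J. Differential Equations 264, 2018, pp. 3704–3774.

[6] A. Bellaïche. *The tangent space in sub-Riemannian geometry*. In Sub-Riemannian Geometry, Progr. Math. 144, Birkhäuser, Basel, 1996, pp. 1–78.

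[7] P. Bettiol, A. Boccia and R. B. Vinter. *Stratified necessary conditions for differential inclusions with state constraints*. SIAM J. Control Optim. 51, 2013, pp. 3903–3917.

[8] P. Bettiol and C. Mariconda. *Uniform boundedness for the optimal controls of a discontinuous, non-convex Bolza problem*. ESAIM Control Optim. Calc. Var. 29, 2023, article 12.

[9] K.-T. Chen. *Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula*. Ann. of Math. 65, 1957, pp. 163–178.

[10] F. H. Clarke. *Necessary Conditions in Dynamic Optimization*. Mem. Amer. Math. Soc. 173, 2005.

[11] F. H. Clarke and R. B. Vinter. *Regularity properties of solutions to the basic problem in the calculus of variations*. Trans. Amer. Math. Soc. 289, 1985, pp. 73–98.

[12] F. H. Clarke and R. B. Vinter. *Regularity properties of optimal controls*. SIAM J. Control Optim. 28, 1990, pp. 980–997.

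[13] M. Csörnyei, B. Kirchheim, T. C. O'Neil, D. Preiss and S. Winter. *Universal singular sets in the calculus of variations*. Arch. Ration. Mech. Anal. 190, 2008, pp. 371–424.

[14] A. M. Davie. *Singular minimisers in the calculus of variations in one dimension*. Arch. Rational Mech. Anal. 101, 1988, pp. 161–177.

[15] R. Gratwick and D. Preiss. *A one-dimensional variational problem with continuous Lagrangian and singular minimizer*. Arch. Ration. Mech. Anal. 202, 2011, pp. 177–211.

[16] A. Ioffe. *Euler–Lagrange and Hamiltonian formalisms in dynamic optimization*. Trans. Amer. Math. Soc. 349, 1997, pp. 2871–2900.

[17] F. Jean. *Control of Nonholonomic Systems: from Sub-Riemannian Geometry to Motion Planning*. Springer, Cham, 2014.

[18] P. D. Loewen and R. T. Rockafellar. *Optimal control of unbounded differential inclusions*. SIAM J. Control Optim. 32, 1994, pp. 442–470.

[19] B. Manià. *Sopra un esempio di Lavrentieff*. Boll. Un. Mat. Ital. 13, 1934, pp. 147–153.

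[20] A. V. Sarychev and D. F. M. Torres. *Lipschitzian regularity of minimizers for optimal control problems with control-affine dynamics*. Appl. Math. Optim. 41, 2000, pp. 237–254.

[21] R. S. Strichartz. *The Campbell–Baker–Hausdorff–Dynkin formula and solutions of differential equations*. J. Funct. Anal. 72, 1987, pp. 320–345.

[22] D. F. M. Torres. *Lipschitzian regularity of the minimizing trajectories for nonlinear optimal control problems*. Math. Control Signals Systems 16, 2003, pp. 158–174.

[23] H. Whitney. *Analytic extensions of differentiable functions defined in closed sets*. Trans. Amer. Math. Soc. 36, 1934, pp. 63–89.
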